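# TWO-STREAM SGD MAKES HYPERGRAPH CONVOLUTIONAL NETWORKS EXACTLY FOURTH-ORDER LEARNERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

At fixed hyperedge weights, a hypergraph convolutional network (HGCN) is a graph network on a weighted clique expansion. We determine how much more it can use when the hyperedge weights are trained together with the layer matrices. At any depth, width and training horizon, stochastic gradient descent (SGD) depends on the hypergraph only through co-occurrence counts of at most four nodes, and it detects each of these counts. An update of degree $p$ reaches order exactly $2p+2$, and a multiplicative update detects the whole hypergraph. On a class of hypergraphs that includes encodings of even-arity parity systems, we show that the coupled nonconvex dynamics carry out iterative erasure decoding. As a result, SGD learns some $N$-node tasks from three labels while every clique-expansion method needs $\Omega(N)$. It learns 4-XOR hypergraphs, but no HGCN trained this way learns 5-XOR from $o(N)$ labels. On random hypergraphs with $N^\kappa$ hyperedges, additive training has a threshold at $\kappa=3$, whereas multiplicative training attains zero adversarial risk from $\mathcal O(\log N)$ labels. The fourth-order limit persists under feature adversarial training and fails under structural adversarial training.

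## 1 INTRODUCTION

HGCNs are meant to exploit interactions among more than two nodes (Zhou et al., 2006; Feng et al., 2019). Their propagation operator, however, is that of a weighted graph (Agarwal et al., 2006). Anonymous (2027) studies HGCNs whose hyperedge weights are learned by two-stream SGD. That work bounds the generalization gap and separates native propagation from clique expansion at the level of operator Lipschitz constants. It leaves open whether the trained HGCN can learn anything that a graph method cannot.

We show that it can, and we locate the limit. A forward pass uses only the pairs inside a hyperedge, but these pairs share one weight. A gradient on one pair therefore moves another pair according to the hyperedges that contain both. This exposes four-node counts. Further additive updates expose nothing else, while nonlinear updates do. The order of a trained HGCN is thus set by its optimizer.

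**Contributions.**

- **Exact order of training.** Theorem 1 gives a complete invariant for a family of update rules. The order is two for frozen weights, four for two-stream SGD, and unbounded for multiplicative updates.
- **Training as erasure decoding.** Theorem 2 describes which labels a deep HGCN recovers on homophilic templates, with both streams trained and no bound on the horizon. Corollary 1 derives unconditional label-complexity separations between all consecutive levels.
- **Random hypergraphs and attacks.** Theorem 3 gives matching threshold exponents on random hypergraphs. Proposition 2 shows that structural adversarial training has no finite order.

## 2 RELATED WORK

**Hypergraphs and their projections.** Reductions of hypergraph operators to graphs appear in Agarwal et al. (2006) and Chitra & Raphael (2019). Dong et al. (2020) and Jiang et al. (2026) derive expressivity limits from such reductions. These results concern the forward map at given parameters. Ours concern the map from a hypergraph and a sample to a trained predictor. Yoon et al. (2020) and Bu et al. (2026) measure the value of higher-order information empirically, and Bresler et al. (2025) study reconstruction from projections.

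**Optimization and generalization.** Stability bounds control the difference between test and training risk (Hardt et al., 2016; Verma & Zhang, 2019; Anonymous, 2027). We bound the test risk itself from both sides. Separations between additive and multiplicative updates are classical for linear prediction (Kivinen & Warmuth, 1997; Warmuth & Vishwanathan, 2005). Theorem 1(a) applies their observation that additive iterates stay in a fixed span.

**Tools.** Our parity blocks are related to the gadgets of Cai et al. (1992), and the decoder is that of Luby et al. (2001). The positivity argument adapts the expansion behind the first inequality of Griffiths (1967). The exponents in Theorem 3 parallel the capacities of dense associative memories (Krotov & Hopfield, 2016; Demircigil et al., 2017). Its use of one large step follows Ba et al. (2022).

## 3 PRELIMINARIES AND LEARNING FRAMEWORK

### 3.1 Hypergraphs and Propagation

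A hypergraph has $N$ nodes, none isolated, and a multiset of $M$ nonempty hyperedges. Let $h_e$ be column $e$ of the incidence matrix $H$. For weights $w_e>0$, put

$$\Pi_e=\frac{h_eh_e^\top}{|e|},\qquad A=\sum_e w_e\Pi_e,\qquad D=\operatorname{diag}(A\mathbf 1),\qquad \mathbf P=\mathcal N(A)=D^{-1/2}AD^{-1/2}.\tag{1}$$

A $K$-layer HGCN computes $X^{(\ell)}=\sigma(\mathbf PX^{(\ell-1)}W^{(\ell-1)})$ from features $X^{(0)}=X$ and then applies a readout. The last activation is the identity. We write $\mathcal W$ for the layer matrices.

### 3.2 Threat Models and Risks

We use the attacks of Anonymous (2027). A *feature attack* changes the evaluated node's features by at most $\epsilon_x$ in $\ell_\infty$. A *structural attack* replaces $H$ by $H+\Delta H\ge0$, where all absolute row and column sums of $\Delta H$ are at most $\epsilon_H$. Column sums then replace $|e|$ in (1). An adversarial loss is the supremum of the loss over attacks.

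For binary labels, $\mathcal R$ is the fraction of nodes whose score does not have strictly the correct sign. The risks $\mathcal R_{\rm fea}$ and $\mathcal R_{\rm str}$ count a node if this happens under some attack. Both are at least $\mathcal R$.

### 3.3 Update Rules and Order

**Definition 1 (Rule $p$).** Let $F_p(u)=u^p$ for integers $p\ge0$, and let $F_\infty(u)=e^{u-1}$. Set $w_e=F_p(u_e)$ and initialize $u_e=1$. Given the loss $\mathcal L_t$ of an example or batch, and $\eta_t,\xi_t,\lambda\ge0$, update simultaneously

$$\mathcal W\leftarrow\mathcal W-\eta_t\nabla_{\mathcal W}\mathcal L_t,\qquad u_e\leftarrow(1-2\xi_t\lambda)u_e-\xi_t\,\frac{\partial\mathcal L_t}{\partial w_e}.\tag{2}$$

Rule $0$ freezes the hyperedge weights. Rule $1$ is the two-stream SGD of Anonymous (2027), and rule $\infty$ is exponentiated gradient.

For $1\le p<\infty$, a run is *valid* if every $u_e$ stays positive. For $p=1$ this is part of Assumption A1 of that work. An invalid run is assigned risk one, and runs with $p\in\{0,\infty\}$ are always valid. If a feature maximizer or an activation subgradient must be selected, the choice depends only on $A$, $\mathcal W$, $X$ and the example.

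**Definition 2 (Order).** A learner has *order $r$* if it depends on the hypergraph only through the numbers $\#\{e\supseteq U:|e|=k\}$, for all $k$ and all node sets with $1\le|U|\le r$. It may use the features, the sample, randomness and unlimited computation.

Every method that takes a weighted clique expansion as input has order two. This includes methods that learn new edge weights on it.

### 3.4 Paired Tasks and Conditions C1–C2

The nodes are pairs $(i,\omega)\in[m]\times\{\pm1\}$, so $N=2m$. A hidden vector $y$ is uniform on $\{\pm1\}^m$. Node $(i,\omega)$ has feature $\omega\mathbf e_i$ and label $\omega y_i$. An example is a uniformly random node with its label. We write $S\subseteq[m]$ for the set of indices revealed by the $n$ examples.

A *template* is a family of blocks $C\subseteq[m]$ covering $[m]$, each with a nonempty multiset $\mathcal K_C$ of vectors in $\{\pm1\}^C$. Each $s\in\mathcal K_C$ gives the hyperedge $\{(i,y_is_i):i\in C\}$, whose nodes have labels $s$. For $B\subseteq C$, let

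$$\chi_B(s)=\prod_{i\in B}s_i,\qquad \mu_C(B)=\sum_{s\in\mathcal K_C}\chi_B(s).$$

A nonempty $B$ with $\mu_C(B)\ne0$ for some block $C\supseteq B$ is a *check*. A *$k$-XOR block* has $|C|=k$ and $\mathcal K_C=\{s:\chi_C(s)=1\}$. Its only check is $C$.

The following conditions are used only for positive results.

- **C1 (Homophilic template).** Every block has $\mathcal K_C=-\mathcal K_C$ and $\mu_C\ge0$. This holds whenever $\mathcal K_C$ is a subgroup containing $-\mathbf 1$, and in particular for XOR blocks of even size.
- **C2 (Reference HGCN).** The network has width one. Its first layer $\theta\in\mathbb R^m$ starts at $0$, and its other layers $\gamma_2,\dots,\gamma_K$ start at $1$. The activation is odd and $C^1$ with $\sigma'>0$, for example $\tanh$. The score of $(i,\omega)$ is half the difference between the outputs at $(i,\omega)$ and $(i,-\omega)$. With $f_i$ the score of $(i,+1)$, both nodes have loss $\phi(y_if_i)$, where $\phi$ is $C^1$ and $\phi'<0$.

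## 4 MAIN RESULTS

We first determine what training can detect on arbitrary hypergraphs. We then show that it turns this information into correct predictions.

### 4.1 The Exact Order of Training

For finite $p$, define $c_p(U)=\sum_{e\supseteq U}|e|^{-(p+1)}$. The next theorem is proved in Appendix A.

**Theorem 1 (Complete invariant).** *Let $\mathcal H$ and $\mathcal H'$ be hypergraphs on the same nodes.*

*(a) Let $p<\infty$, and suppose their counts $c_p(U)$ agree for $1\le|U|\le2p+2$. Take valid runs of rule $p$ on both, with the same HGCN, features, initialization, examples and hyperparameters, and with a clean or feature-adversarial loss. Then $\mathcal W$ and $\mathbf P$ agree at every step. The risk of rule $p$ is always at least that of a learner of order $2p+2$.*

*(b) Let both hypergraphs be connected and have $M$ hyperedges. Suppose one of these counts differs or, for $p=\infty$, that $\mathcal H\ne\mathcal H'$. Then some one-layer linear HGCN, trained by rule $p$ for the same $N^2$ single-example steps, makes different predictions on them.*

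**Remark 1 (Scope).** Part (a) uses only that the loss depends on the weights through $A$. It therefore covers residual connections, other normalizations, and any optimizer for $\mathcal W$. It also covers the loopless operator of Anonymous (2027), which is built from the off-diagonal part of $A$. It does not cover clipping or Adam on the hyperedge weights, or nonlinearities applied at hyperedges.

### 4.2 Training as Erasure Decoding

A learner of bounded order can use only short checks. The proofs for this subsection are in Appendix B.

**Proposition 1 (Lower bound).** *Fix any template and any $S$. Suppose $\{j\}$ is not a symmetric difference of checks of size at most $r$ and a subset of $S$. Then every order-$r$ learner errs on each node $(j,\pm1)$ with probability at least $1/2$. In particular, if no check has size at most $r$, then*

$$\mathbb E\,\mathcal R\ge\tfrac12(1-n/m).\tag{3}$$

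The peeling decoder for rule $p$ starts from $S_0=S$ and sets

$$S_{h+1}=S_h\cup\{j:\text{some check }B\ni j\text{ has }|B|\le2p+2\text{ and }B\setminus\{j\}\subseteq S_h\}.$$

Let $S_\infty=\bigcup_hS_h$. An *epoch* is an interval of steps in which every index of $S$ is presented.

**Theorem 2 (Training performs peeling).** *Assume C1 and C2. Consider a valid run of rule $p$ on the clean loss, with single examples from the sample in any order, $\eta_t,\xi_t>0$ and $2\xi_t\lambda<1$. If $1\le p<\infty$ and some check has size two, assume also that the $\xi_t$ are sufficiently small. Then:*

*(a) At every step, $y_jf_j\ge0$ for all $j$, and $f_j=0$ for $j\notin S_\infty$.*

*(b) After $2K$ epochs, and at all later steps, $y_jf_j>0$ for every $j\in S_K$.*

A sufficiently deep network thus classifies exactly $S_\infty$ and outputs zero elsewhere. The theorem concerns signs, and margins can be small in general. Part (c) below has a margin independent of $N$.

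**Corollary 1 (Label-complexity separations).** *Train the reference HGCN as in Theorem 2 for at least $2K$ epochs.*

*(a) Let every $k$-subset of $[m]$ be an XOR block. Every learner of order less than $k$ satisfies (3). If $k$ is even and $4\le k\le2p+2$, rule $p$ with one layer has zero risk whenever $|S|\ge k-1$.*

*(b) For $m\ge4$ a power of two, there is a template with $M=N$ on which every order-three learner satisfies (3). If $3^K\ge\log_2N$ and $n\ge\log_2(N/\delta)$, rule $1$ has zero risk with probability at least $1-\delta$.*

*(c) Let every index lie in exactly $q$ blocks, all of them 4-XOR blocks, with any two sharing at most one index. Every order-three learner satisfies (3). There are $\xi,\epsilon_H>0$, depending only on $q$, with the following property. Run rule $1$ for two passes through $S$, with one layer, logistic loss, $\eta_t=1$, $\xi_t=\xi$ and $\lambda=0$. All weights stay in $[1/2,2]$, and for $n=\lceil\nu m\rceil$,*

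$$\limsup_{m\to\infty}\mathbb E\,\mathcal R_{\rm str}\le\big(1-(1-e^{-\nu})^3\big)^q.$$

By (a), two-stream SGD learns 4-XOR from three labels and needs $\Omega(N)$ labels for 5-XOR. On 6-XOR it fails with every HGCN, although rule $2$ succeeds with one layer and five labels.

### 4.3 Thresholds on Random Hypergraphs

The hierarchy does not depend on exact algebraic structure. Fix $\kappa>2$ and let $L=\lceil m^\kappa\rceil$. Take the single block $[m]$ with $\mathcal K=\{\pm s^1,\dots,\pm s^L\}$, where $s^1=\mathbf 1$ and the other vectors are independent and uniform. The hypergraph then consists of $L$ independent uniform transversals and their complements. One transversal is the positive class. Appendix C proves the following.

**Theorem 3 (Threshold at $\kappa=2p+1$).** *Fix $S$ with $|S|=n$, and let $m\to\infty$.*

*(a) If $\kappa>r-1$, every order-$r$ learner has $\mathbb E\mathcal R\ge\frac12(1-n/m)-o(1)$. This applies to rule $p$ with any HGCN when $\kappa>2p+1$.*

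*(b) If $1\le p<\infty$, $\kappa<2p+1$ and $n=\lfloor m/2\rfloor$, two full-batch steps of rule $p$ on the one-layer reference HGCN give $\mathbb E\mathcal R=o(1)$.*

*(c) If $n\ge16\ln L$, two full-batch steps of rule $\infty$ on the same network give $\mathcal R_{\rm str}=\mathcal R_{\rm fea}=0$ for $\epsilon_H,\epsilon_x\le1/4$, with probability $1-o(1)$.*

**Structural adversarial training.** Anonymous (2027) obtains bounds of the same form for the two threat models. The two differ in order. Appendix D proves that Theorem 1(a) fails for the structural loss, whatever finite order replaces four.

**Proposition 2 (Structural attacks remove the limit).** *Let $k\ge12$ be even. Take a single $k$-XOR block with every index except $j$ revealed. Start the one-layer reference HGCN from unit weights and $\theta=\sum_{i\in S}y_i\mathbf e_i$, which one clean full-batch step produces. Apply one step of rule $1$ to the structural loss of any revealed node, with $\eta=\lambda=0$. For all sufficiently small $\epsilon_H>0$, and then all sufficiently small $\xi>0$, every choice of maximizing attack gives $y_jf_j>0$. Every learner of order $k-1$ errs on $j$ with probability at least $1/2$.*

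## 5 CONCLUSION

Training hyperedge weights by SGD raises the order of an HGCN from two to exactly four. Depth, width and training time cannot raise it further, but a change of update rule or threat model can. Each level of the hierarchy can reduce the number of labels needed from linear to constant. The invariant applies to arbitrary hypergraphs, while the learning guarantees concern paired tasks with signed one-hot features. It remains open to describe what structural adversarial training learns beyond a single block.

## REFERENCES

S. Agarwal, K. Branson, and S. Belongie. Higher order learning with graphs. *ICML*, 2006.

Anonymous. Stability-based adversarial generalization bounds for hypergraph convolutional networks. Under review at *ICLR*, 2027.

J. Ba, M. Erdogdu, T. Suzuki, Z. Wang, D. Wu, and G. Yang. High-dimensional asymptotics of feature learning: How one gradient step improves the representation. *NeurIPS*, 2022.

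G. Bresler, C. Guo, and Y. Polyanskiy. Thresholds for reconstruction of random hypergraphs from graph projections. arXiv:2502.08840, 2025.

F. Bu, F. Li, G. Lee, S. Kim, X. Wang, R. Lambiotte, and K. Shin. Do higher-order models win for higher-order reasons? arXiv:2610.07981, 2026.

J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.

U. Chitra and B. Raphael. Random walks on hypergraphs with edge-dependent vertex weights. *ICML*, 2019.

M. Demircigil, J. Heusel, M. Löwe, S. Upgang, and F. Vermet. On a model of associative memory with huge storage capacity. *J. Stat. Phys.*, 2017.

Y. Dong, W. Sawin, and Y. Bengio. HNHN: Hypergraph networks with hyperedge neurons. arXiv:2006.12278, 2020.

Y. Feng, H. You, Z. Zhang, R. Ji, and Y. Gao. Hypergraph neural networks. *AAAI*, 2019.

R. Griffiths. Correlations in Ising ferromagnets. I. *J. Math. Phys.*, 1967.

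M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better. *ICML*, 2016.

F. Jiang et al. The Width Wall: A strict expressivity hierarchy for hypergraph neural networks. arXiv:2605.13690, 2026.

J. Kivinen and M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 1997.

D. Krotov and J. Hopfield. Dense associative memory for pattern recognition. *NeurIPS*, 2016.

M. Luby, M. Mitzenmacher, A. Shokrollahi, and D. Spielman. Efficient erasure correcting codes. *IEEE Trans. Inf. Theory*, 2001.

S. Verma and Z.-L. Zhang. Stability and generalization of graph convolutional neural networks. *KDD*, 2019.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

M. Warmuth and S. V. N. Vishwanathan. Leaving the span. *COLT*, 2005.

S. Yoon, H. Song, K. Shin, and Y. Yi. How much and when do we need higher-order information in hypergraphs? *WWW*, 2020.

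D. Zhou, J. Huang, and B. Schölkopf. Learning with hypergraphs. *NeurIPS*, 2006.

## A PROOF OF THEOREM 1

### A.1 The Counts Determine the Run

Let $G_t$ be the gradient of $\mathcal L_t$ with respect to the symmetric matrix $A$. Then $\partial\mathcal L_t/\partial w_e=\langle G_t,\Pi_e\rangle$. Define

$$Z_1=I,\qquad Z_{t+1}=(1-2\xi_t\lambda)Z_t-\xi_tG_t.$$

Since $\operatorname{tr}\Pi_e=1$, induction gives $u_e=\langle Z_t,\Pi_e\rangle$ at step $t$. Hence $A=\Phi(Z_t)$, where

$$\Phi(Z)=\sum_eF_p(\langle Z,\Pi_e\rangle)\,\Pi_e.$$

For finite $p$, expanding the power gives

$$\Phi(Z)_{v_0v_0'}=\sum_{v_1,v_1',\dots,v_p,v_p'}c_p(\{v_0,v_0',\dots,v_p,v_p'\})\prod_{l=1}^pZ_{v_lv_l'}.$$

Both gradients in (2) are computed from $A$, $\mathcal W$, $X$ and the examples. So the recursion for $(Z,\mathcal W)$ uses the hypergraph only through these counts. Running it, with an arbitrary output if it becomes undefined, is a learner of order $2p+2$ that agrees with every valid run. This proves (a).

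### A.2 The Runs Determine the Counts

We use two facts about connected hypergraphs with positive weights.

*Fact 1: $\mathcal N(A)=\mathcal N(A')$ implies $A'=\beta A$ for some $\beta>0$.* The Perron vector of $\mathcal N(A)$ is $D^{1/2}\mathbf 1$, and it is unique up to scale. So $D'=\beta D$, and the claim follows.

*Fact 2: the differential of $\mathcal N$ at $A$ has kernel $\mathbb RA$.* For symmetric $B$, put $x=D^{-1}B\mathbf 1$ and $\Lambda=\operatorname{diag}(x)$. The differential vanishes on $B$ exactly when $B=(\Lambda A+A\Lambda)/2$. Multiplying by $\mathbf 1$ gives $Dx=Ax$. By connectivity $x$ is constant, so $B\in\mathbb RA$. The converse is scale invariance.

Take $X=W^{(0)}=I$ and $\eta_t=\lambda=0$, so the matrix of class scores is $\mathbf P$. Present each node $v$ once with each class $v'$, using the loss $-\mathbf P_{vv'}$. Suppose the final predictions agree for all $\xi\in[0,\delta)^{N^2}$, where $\delta$ is small enough that all runs are valid. Trailing steps may be zero, so the predictions also agree at all intermediate points. We show that the invariants agree.

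Define

$$\Psi(Z)=\sum_e\langle Z,\Pi_e\rangle^{p+1}\quad(p<\infty),\qquad \Psi(Z)=\sum_ee^{\langle Z,\Pi_e\rangle-1}\quad(p=\infty).$$

In the first case $\Psi=\langle Z,\Phi\rangle$ and $\nabla\Psi=(p+1)\Phi$. In the second, $\Psi=\operatorname{tr}\Phi$ and $\nabla\Psi=\Phi$. With primes referring to $\mathcal H'$, in both cases

$$\Phi'(Z)=\beta\Phi(Z)\ \Longrightarrow\ \Psi'(Z)=\beta\Psi(Z)\ \text{ and }\ \nabla\log\Psi'(Z)=\nabla\log\Psi(Z).\tag{4}$$

Initially $\Psi=\Psi'=M$, so Fact 1 and (4) give $A=A'$. Suppose $Z$ and $A$ agree at the start of a step. As the step size varies, both runs move $Z$ along the same segment. By Fact 1 and (4), $\log\Psi'-\log\Psi$ is constant on this segment, and hence zero. So $\beta=1$ throughout, and the induction continues. Thus $\Psi=\Psi'$ at every endpoint $Z(\xi)$.

The equality extends to $cZ(\xi)$ for finite $p$, and to $Z(\xi)+(c-1)I$ for $p=\infty$. The derivatives of $Z(\xi)$ at $\xi=0$ are the gradients of the entries of $\mathcal N$, which span $A^\perp$ by Fact 2. The derivative in $c$ is $I$, and $\langle I,A\rangle=M\ne0$. So the map from $(\xi,c)$ to symmetric matrices is a submersion near $(0,1)$, including at points with all $\xi_t>0$.

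It follows that $\Psi=\Psi'$ on an open set, and by analyticity everywhere. For finite $p$, polarization recovers $\sum_e\Pi_e^{\otimes(p+1)}$, whose entries are the counts $c_p(U)$. For $p=\infty$, linear independence of exponentials recovers the multiset of hyperedges.

This proves the contrapositive of (b). By continuity, the distinguishing step sizes can all be taken positive. ∎

## B PROOFS FOR SECTION 4.2

### B.1 Proof of Proposition 1

No hyperedge contains both nodes of a pair. Let $U=\{(i,\omega_i):i\in T\}$. The number of hyperedges from a block $C\supseteq T$ that contain $U$ is

$$\sum_{s\in\mathcal K_C}\prod_{i\in T}\frac{1+\omega_iy_is_i}{2}=2^{-|T|}\sum_{B\subseteq T}\mu_C(B)\chi_B(\omega)\chi_B(y).\tag{5}$$

So the learner's input depends on $y$ only through $y_S$ and the parities of checks of size at most $r$. A parity outside their span over $\mathbb F_2$ is independent of them. If there are no such checks, this applies to all $j\notin S$, which gives (3). ∎

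### B.2 Proof of Theorem 2

**Step 1: reduction to $m$ coordinates.** Rename $(i,\omega)$ as $(i,\omega y_i)$ and replace $\theta_i$ by $y_i\theta_i$. The updates commute with this change, so here and in later proofs of positive results we take $y=\mathbf 1$. Define

$$d_a=\frac12\sum_{C\ni a}\sum_{s\in\mathcal K_C}w_{C,s},\qquad Q_{ab}=\frac1{\sqrt{d_ad_b}}\sum_{C\ni a,b}\frac1{2|C|}\sum_{s\in\mathcal K_C}w_{C,s}s_as_b.\tag{6}$$

Call $w$ *even* if $w_{C,s}=w_{C,-s}$. For even $w$, both nodes $(a,\pm1)$ have degree $d_a$, and $\mathbf P$ maps the vector $(\omega x_a)$ to $(\omega(Qx)_a)$. Since $\sigma$ is odd, the scores are $f=x^{(K)}$, where

$$x^{(0)}=\theta,\qquad x^{(\ell)}=\sigma(\gamma_\ell Qx^{(\ell-1)}).\tag{7}$$

Here $\gamma_1=1$ and the last activation is the identity.

As functions of arbitrary $w$, both the true scores and those in (7) are invariant under exchanging $s$ with $-s$ in all blocks. Their gradients at an even point are therefore even. The two functions agree on even weights, so these gradients coincide. Hence the run stays even, and we may differentiate (7).

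**Step 2: form of the updates.** For an example $i$, put

$$g^{(K)}=\gamma_K\mathbf e_i,\qquad g^{(\ell)}=\gamma_\ell\,\sigma'(\gamma_\ell Qx^{(\ell-1)})\odot Qg^{(\ell+1)}.$$

The chain rule gives

$$\nabla_\theta f_i=Qg^{(1)},\qquad \frac{\partial f_i}{\partial\gamma_\ell}=\frac{\langle g^{(\ell)},Qx^{(\ell-1)}\rangle}{\gamma_\ell},\qquad \Gamma_{ab}:=\frac{\partial f_i}{\partial Q_{ab}}=\sum_\ell g^{(\ell)}_ax^{(\ell-1)}_b.\tag{8}$$

The derivative $\partial d_a/\partial w_{C,s}$ does not depend on $s$. So degree normalization contributes only a constant within each block, and

$$u_{C,s}=\alpha_C+\frac1{|C|}\sum_{\{a,b\}\subseteq C}J_{ab}s_as_b,\qquad J_{ab}\leftarrow(1-2\xi_t\lambda)J_{ab}+\xi_t|\phi'(f_i)|\frac{\Gamma_{ab}+\Gamma_{ba}}{2\sqrt{d_ad_b}}.\tag{9}$$

The sum is over pairs of distinct indices. Initially $\alpha_C=1$ and $J=0$.

For $1\le p<\infty$ we have $\alpha_C>0$. If no check has size two, $\alpha_C$ is the average of the positive numbers $u_{C,s}$. Otherwise positivity follows by continuity from the small-step hypothesis.

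**Step 3: positivity.** Suppose $J\ge0$, $\theta\ge0$ and $\gamma_\ell\ge1$. Call a pair *coupled* if $J_{ab}>0$. Expanding the power or exponential of (9) gives

$$w_{C,s}=\sum_{B\subseteq C}v_C(B)\chi_B(s),\qquad v_C\ge0.$$

Here $v_C(B)>0$ exactly when $B$ is a symmetric difference of at most $p$ coupled pairs in $C$. Substituting into (6),

$$\sqrt{d_ad_b}\,Q_{ab}=\sum_{C\ni a,b}\frac1{2|C|}\sum_{B\subseteq C}v_C(B)\,\mu_C(B\triangle\{a\}\triangle\{b\}).\tag{10}$$

By C1, $Q\ge0$, and its diagonal is positive. All quantities in (8) are then nonnegative. Since $\phi'<0$, the next update preserves our three inequalities. By induction $f\ge0$ at every step, and the supports of $\theta$, $J$ and $Q$ never shrink.

Measure distances in the support graph of $Q$. Then $g^{(\ell)}$ is positive exactly within distance $K-\ell$ of $i$. Likewise, $x^{(\ell)}$ is positive exactly within distance $\ell$ of the support of $\theta$.

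**Step 4: nothing outside $S_\infty$ is reached.** Suppose the support of $\theta$ and all coupled pairs lie in $S_\infty$. Let $a\in S_\infty$ and $j\notin S_\infty$. A positive term of (10) for $Q_{aj}$ would give a check of size at most $2p+2$ whose only element outside $S_\infty$ is $j$. This contradicts the definition of $S_\infty$, so $Q_{aj}=0$.

All vectors in (8) are therefore supported in $S_\infty$, and the supposition survives the update. This proves (a).

**Step 5: two epochs perform one round.** We show by induction on $h\le K$ that after $2h$ epochs, $S_h$ lies within distance $h$ of $S$. This is clear for $h=0$. Suppose it holds for some $h\le K-1$.

By (8), the next epoch makes $\theta$ positive on $S_h$. In the epoch after that, fix distinct $a,b\in S_h$ and consider a step presenting an index within distance $h$ of $a$. There $\Gamma_{ab}\ge g^{(1)}_a\theta_b>0$. So all pairs in $S_h$ become coupled.

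Let $j\in S_{h+1}\setminus S_h$ have the witnessing check $B\subseteq C$. By C1, $|B|$ is even. Choose $a\in B\setminus\{j\}$. The set $B\setminus\{a,j\}$ splits into at most $p$ coupled pairs, so (10) gives $Q_{aj}>0$. This completes the induction.

Finally, $\theta$ is positive on $S$, so $f$ is positive on $S_K$. This proves (b). ∎

### B.3 Proof of Corollary 1

All lower bounds follow from Proposition 1.

**(a)** Any $k-1$ revealed indices form a block with any other index. So $S_1=[m]$.

**(b)** Identify $[m]$ with a vector space over $\mathbb F_2$. Use one block, whose vectors are $(-1)^\varphi$ for the $2m$ affine functions $\varphi$. These form a subgroup containing $-\mathbf 1$. The checks are the nonempty even sets with sum zero, so none has size below four.

We have $S_{h+1}\supseteq S_h+S_h+S_h$. Each point in the affine span of $S$ is a sum of an odd number, at most $\log_2N$, of points of $S$. So $S_K$ contains this span. The sample lies in some affine hyperplane with probability at most $N2^{-n}\le\delta$.

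**(c)** All constants here depend only on $q$. A step at $i$ changes $\theta_a$ only if $a$ shares a block with $i$, and by at most $1$. It changes $w_{C,s}$ only if $C$ meets a block containing $i$. So each parameter changes $\mathcal O(1)$ times, and $\|\theta\|_\infty=\mathcal O(1)$.

While the weights lie in $[1/2,2]$, each weight change is $\mathcal O(\xi)$. A small constant $\xi$ therefore keeps them in this interval. The scores are bounded, so $|\phi'|=\Omega(1)$.

Since $Q_{aa}=1/4$, the first pass gives $\theta_a=\Omega(1)$ on $S$. By (9), the second gives $J_{ab}=\Omega(1)$ for distinct $a,b\in S$. By (10) and positivity, $f_j=\Omega(1)$ on $S_1$.

Now write $\mathbf P$ as a product of $H$, $H^\top$ and diagonal matrices. Each factor has bounded induced $\infty$-norm and changes by $\mathcal O(\epsilon_H)$ in that norm under a small attack. Every score thus changes by $\mathcal O(\epsilon_H)$, and a small constant budget preserves all signs on $S_1$.

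As $m\to\infty$, the $3q$ neighbours of an index are revealed asymptotically independently, each with probability $1-e^{-\nu}$. The index lies in $S_1$ if one of its $q$ triples is fully revealed. This gives the bound. ∎

## C PROOF OF THEOREM 3

**(a)** We use a standard entropy argument. The vectors $x^l=y\odot s^l$ are independent and uniform, with $x^1=y$. By (5), the order-$r$ counts are functions of

$$\Sigma=\Big(\sum_l\chi_B(x^l)\Big)_{|B|\le r}.$$

Its entropy is at most $(m+1)^r\ln(L+1)$. Mutual information is superadditive over independent variables, and $\Sigma$ is symmetric in the $x^l$. Hence

$$\sum_{j\notin S}\mathrm I(y_j;\Sigma,y_S)\le\mathrm I(y;\Sigma)\le\frac{(m+1)^r\ln(L+1)}{L}=o(m).$$

By Pinsker's inequality, the error probability at $j\notin S$ is at least $\frac12-\sqrt{\mathrm I(y_j;\Sigma,y_S)/2}$. Summing and applying Cauchy–Schwarz proves (a).

**The two steps.** Take $\phi(x)=-x$ and $\lambda=0$, and average the loss over $S$. Step 1 of Appendix B.2 uses only $\mathcal K=-\mathcal K$, so it applies. It gives $f=Q\theta$ with

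$$Q=\frac{\sum_sw_sss^\top}{m\sum_sw_s}.$$

Let $g=\mathbf 1_S$, $E=L^{-1}\sum_ls^ls^{l\top}-I$ and $\zeta=Eg$. The first step, with $\eta_1=mn$, gives $\theta=g+\zeta$ and leaves the weights unchanged. The second step, with $\eta_2=0$, gives

$$u_s=1+\frac{\xi_2}{2mLn}\big(\langle s,g\rangle\langle s,\theta\rangle-\|\theta\|_2^2\big).\tag{11}$$

For $L\ge m$ independent uniform sign vectors, the empirical second-moment matrix is within $\mathcal O(\sqrt{m/L})$ of $I$ in spectral norm, with probability at least $1-2e^{-m}$ (Vershynin, 2018, Theorem 4.6.1). The vector $s^1$ contributes $\mathcal O(m/L)$. So with high probability $\|E\|_2=\mathcal O(\sqrt{m/L})$. Since $\kappa>2$,

$$\|\zeta\|_2^2=\mathcal O(mn/L)=o(1),\qquad\|\zeta\|_1=o(\sqrt n).\tag{12}$$

**(b)** Choose $\xi_2=mL/2$. Put

$$t_l=\frac{\langle s^l,g\rangle}{\sqrt n},\qquad t_l'=\frac{\langle s^l,\zeta\rangle}{\sqrt n},\qquad\alpha=1-\frac{\|\theta\|_2^2}{4n}.$$

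By (12), $\max_l|t_l'|=o(1)$ and $\alpha=3/4+o(1)$. Then

$$u_{s^l}=\alpha+t_l(t_l+t_l')/4\ge\alpha-t_l'^2/16>0,$$

so the run is valid. The score vector is a positive multiple of

$$\sum_l\psi(t_l,t_l')\,s^l,\qquad \psi(t,t')=\big(\alpha+t(t+t')/4\big)^p(t+t').$$

We split this sum into three parts.

1. The term $l=1$ has $t_1=\sqrt n$. It adds $\Theta(m^{p+1/2})$ to every coordinate.
2. The sum $\sum_{l\ge2}\psi(t_l,0)s^l$ is a combination, with bounded nonnegative coefficients, of the vectors $\sum_{l\ge2}t_l^{2a+1}s^l$ for $0\le a\le p$. Each coordinate of these vectors has variance $\mathcal O(L)$. Its mean is nonnegative, because it is a polynomial in independent signs with nonnegative coefficients.
3. The remainder is $\sum_{l\ge2}r_ls^l$, with $r_l=\psi(t_l,t_l')-\psi(t_l,0)$. By Hoeffding's inequality, $\max_{l\ge2}t_l^2=\mathcal O(\log L)$ with high probability. So $|r_l|=\mathcal O(\log^pL)|t_l'|$.

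Using $\|I+E\|_2\le2$ twice,

$$\Big\|\sum_{l\ge2}r_ls^l\Big\|_2^2\le2L\sum_{l\ge2}r_l^2=\mathcal O\Big(\frac{L^2\|\zeta\|_2^2\log^{2p}L}{n}\Big)=\mathcal O(mL\log^{2p}L).$$

By Markov's inequality, the centered part of item 2 obeys the same bound with high probability. A wrong coordinate requires a fluctuation of size $\Omega(m^{p+1/2})$. The fraction of wrong coordinates is therefore $\mathcal O(Lm^{-2p-1}\log^{2p}L)=o(1)$.

**(c)** With probability at least $1-2Le^{-n/8}\ge1-2/L$, every $l\ge2$ has $|\langle s^l,g\rangle|\le n/2$. By (12), the expression (11) is then maximized only at $s=\pm\mathbf 1$. Divide all weights by the largest one, which leaves $\mathbf P$ unchanged. As $\xi_2\to\infty$, the two class hyperedges keep weight $1$ and all other weights tend to $0$.

Consider a structural attack $\widehat H$ on this limit. All degrees $\hat d_v$ lie in $[3/4,5/4]$. Let $z=X\theta$. The message of hyperedge $e$ is

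$$\frac{\sum_v\widehat H_{ve}z_v\hat d_v^{-1/2}}{\sum_v\widehat H_{ve}}.$$

By (12), for large $m$ it lies in $[0.8,1.2]\,n/m$ for the positive class, and in the opposite interval for the negative class. A node keeps incidence at least $3/4$ with its own class and gains at most $1/4$ with the other. Since $\frac34(0.8)>\frac14(1.2)$, every output has the correct sign.

A feature attack changes one $z_v$ by at most $n/4+o(n)$, so both messages keep their signs.

The scores converge uniformly over the compact attack sets. Both conclusions therefore hold for all sufficiently large $\xi_2$. There are finitely many instances for each $m$, so $\xi_2$ can be fixed in advance. ∎

## D PROOF OF PROPOSITION 2

Take $y=\mathbf 1$, and let $i$ be the presented index. All degrees equal $d=2^{k-2}$, and $Q=I/k$, so initially $f_j=0$. For a node $v=(a,\omega)$, set $g_v=\omega\,1[a=i]$ and $z_v=\omega\theta_a$. Then $f_i=\frac12\langle g,\mathbf Pz\rangle$. For a hyperedge $s$, let $\tau=\sum_{a\in S}s_a$. Differentiating (1), with $\mathbf Pg=g/k$ and $\mathbf Pz=z/k$, gives

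$$2dk\,\frac{\partial f_i}{\partial H_{vs}}=V_{vs}:=g_v\tau+z_vs_i-\frac{s_i\tau}{k}-g_vz_v,\qquad 2dk\,\frac{\partial f_j}{\partial w_s}=s_j\tau.\tag{13}$$

**The limiting attack.** Write the attack as $\epsilon_H\Delta$. For $\epsilon_H<1$, the matrix $\Delta$ ranges over a fixed polytope: its absolute row and column sums are at most one, and $\Delta_{vs}\ge0$ where $H_{vs}=0$. By compactness, as $\epsilon_H\to0$ the maximizing attacks approach the set of minimizers of $\langle V,\Delta\rangle$.

Let $r_v=k+1$ on the two nodes of index $i$, $r_v=0$ on those of index $j$, and $r_v=1$ elsewhere. Then

$$|V_{vs}|\le r_v+\frac{|\tau|}{k}\le\Big(r_v+\frac{k-4}{k}\Big)+\frac{(|\tau|-k+4)_+}{k}.\tag{14}$$

Equality throughout requires $|\tau|\ge k-3$. On the rows of index $i$ it requires $|\tau|=k-1$. The right side is a positive row term plus a nonnegative column term. The sum of all row terms and all column terms is thus an upper bound on $-\langle V,\Delta\rangle$.

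The following entries, together with their mirror images under the sign flip, attain this bound:

- $\Delta=1$ at row $(i,-1)$ and column $\mathbf 1$;
- $\Delta=1$ at row $(a,-1)$ and the column that is negative exactly on $\{a,j\}$, for each $a\in S\setminus\{i\}$;
- $\Delta=-1$ at row $(j,-1)$ and the column that is negative exactly on $\{i,j\}$.

Hence every minimizer uses each row budget fully, has $V_{vs}\Delta_{vs}\le0$, and is supported where (14) is tight. The two rows of index $i$ therefore fill the two columns with $|\tau|=k-1$, on which $s_j\tau=k-1$. All other rows use columns with $|\tau|=k-3$, on which $s_j\tau=-(k-3)$. For every minimizer,

$$\sum_{v,s}V_{vs}\Delta_{vs}\,s_j\tau=2(k-3)\Big(2k-6+\frac3k\Big)-2(k-1)\Big(k+2-\frac1k\Big)>0.\tag{15}$$

The inequality holds because $2(k-3)^2>(k-1)(k+2)$ for $k\ge12$.

**The update.** Let $\widehat G$ be the gradient of $f_i$ with respect to $A$ at the attacked hypergraph. There,

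$$\frac{\partial f_i}{\partial w_s}=\langle\widehat G,\Pi_s\rangle+\frac{\epsilon_H}{2dk}\sum_vV_{vs}\Delta_{vs}+\mathcal O(\epsilon_H^2).$$

Both $g$ and $z$ vanish at index $j$. So the first term is a quadratic polynomial in $(s_a)_{a\in S}$, plus an affine function of $s$ that comes from the degrees. The only check has size $k>4$, so this term is orthogonal to $s_j\tau$ over the block. By (13), after the step,

$$f_j=\frac{\xi|\phi'|}{(2dk)^2}\Big(\epsilon_H\sum_{v,s}V_{vs}\Delta_{vs}\,s_j\tau+\mathcal O(\epsilon_H^2)\Big)+\mathcal O(\xi^2),$$

uniformly in $\Delta$. By (15), this is positive for small $\epsilon_H$ and then small $\xi$. The claim about order $k-1$ follows from Proposition 1. ∎
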